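# A Short Proof of Concentration of Measure for Block Diagonal Matrices with a Repeated Gaussian Block

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rozell, Yap, Park and Wakin proved a concentration inequality for the energy of a fixed signal measured by a block diagonal matrix that repeats one i.i.d. Gaussian block. We give a short, self-contained proof of their theorem, with smaller constants. The shortest earlier route we know rotates the rows to obtain independent chi-square variables, evaluates their moment generating function, and estimates its logarithm. We replace these three steps by Jensen's inequality and the computation of one mean under a reweighted Gaussian law. The same computation covers both tails and both regimes of the theorem.**

***Index Terms*—Block diagonal matrices, concentration of measure, Gaussian quadratic forms, change of measure.**

## I. Introduction

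A compressive measurement system is useful only if it retains the geometry of the signals that it acquires. For a random system, the usual first step is to show that the energy of one fixed signal is nearly preserved. If $\Phi$ is a dense $M\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, for instance, then for $x\in\mathbb R^N$ and $0<\epsilon<1$,

$$P\left(\left|\|\Phi x\|_2^2-\|x\|_2^2\right|>\epsilon\|x\|_2^2\right)\le 2\exp(-M\epsilon^2/12). \tag{1}$$

This familiar bound follows from the case $J=1$ of Theorem II.1 below.

Distributed and streaming systems often see a signal only in pieces $x_1,\dots,x_J\in\mathbb R^N$, and must reuse one $M\times N$ matrix $\widetilde\Phi$ on every piece. The stacked signal $x=[x_1^T\ \cdots\ x_J^T]^T$ is then measured by the $MJ\times NJ$ matrix

$$\Phi=\begin{pmatrix}\widetilde\Phi&&\\&\ddots&\\&&\widetilde\Phi\end{pmatrix}. \tag{2}$$

For Gaussian $\widetilde\Phi$, Rozell, Yap, Park and Wakin [1, Theorem II.2] proved an analogue of (1) whose exponent reflects the diversity of the pieces. Applications and restricted isometry results appear in [2], [3].

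The proof in [1] writes $\|\Phi x\|_2^2$ as a weighted sum of independent chi-square variables and quotes a Bernstein-type theorem. The result is also an instance of the Gaussian Hanson–Wright inequality [4]. The shortest self-contained proof we know is the moment generating function calculation of Laurent and Massart [5, Lemma 1], a version of which Moshksar [6] writes out for general symmetric forms. Recent proofs of the subgaussian inequality [7], [8] also rest on the explicit Gaussian moment generating function.

In this paper we prove the full theorem of [1] without evaluating that function. We reweight the law of $\widetilde\Phi$ by an exponential of the measured energy. The rows remain Gaussian, so the new mean energy can be read off from their covariance. If the reweighting moves the mean by at most $t/2$, Jensen's inequality shows that a deviation of $t$ was exponentially unlikely. These tools are classical, and our contribution is the shorter argument that they give. Section III credits them and compares the proofs.

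## II. Main result

We begin with a standard consequence of convexity, which bounds a tail probability using one reweighted mean.

**Lemma II.1.** *Let $Y$ be a real random variable with $\mathbf E[(1+|Y|)e^Y]<\infty$, and define the reweighted expectation $\mathbf E_*W=\mathbf E[We^Y]/\mathbf Ee^Y$. Then for every real $u$,*

$$P(Y>u)\le\exp(\mathbf E_*Y-u).$$

*Proof:* By Markov's inequality and then Jensen's inequality,

$$e^uP(Y>u)\le\mathbf Ee^Y=\frac1{\mathbf E_*e^{-Y}}\le e^{\mathbf E_*Y}.\qquad\blacksquare$$

Our notation follows [1]. The rows of $\widetilde\Phi$ are $\phi_1^T,\dots,\phi_M^T$. The vector $\lambda=[\lambda_1\ \cdots\ \lambda_N]^T$ lists the eigenvalues of the positive semidefinite matrix

$$A=\sum_{j=1}^Jx_jx_j^T,$$

which is written $X^TX$ in [1]. In particular, $\|x\|_2^2=\operatorname{Tr}A=\|\lambda\|_1$.

**Theorem II.1.** *Fix a nonzero $x\in\mathbb R^{NJ}$. Let $\Phi$ have the form (2), where the entries of $\widetilde\Phi$ are i.i.d. $\mathcal N(0,1/M)$, and put $Z=\|\Phi x\|_2^2-\|x\|_2^2$. For every $t\ge0$,*

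$$P(|Z|>t)\le2\exp\left\{-\frac{Mt^2}{8\|\lambda\|_2^2+4t\|\lambda\|_\infty}\right\}. \tag{3}$$

*Consequently,*

$$P\left(|Z|>\epsilon\|x\|_2^2\right)\le\begin{cases}2\exp\left\{-\dfrac{M\epsilon^2\|\lambda\|_1^2}{256\|\lambda\|_2^2}\right\},&0\le\epsilon\le\dfrac{16\|\lambda\|_2^2}{\|\lambda\|_\infty\|\lambda\|_1},\\[3ex]2\exp\left\{-\dfrac{M\epsilon\|\lambda\|_1}{16\|\lambda\|_\infty}\right\},&\epsilon\ge\dfrac{16\|\lambda\|_2^2}{\|\lambda\|_\infty\|\lambda\|_1}.\end{cases} \tag{4}$$

Inequality (4) is exactly the main theorem of [1]. For $x=0$ its ratios are undefined and the event in question is empty.

The proof needs one fact about Gaussian densities, namely the usual formula for their covariance. The appendix verifies it by a single integration by parts.

**Lemma II.2.** *If $K$ is symmetric positive definite and $z\in\mathbb R^N$ has density proportional to $\exp(-\frac12z^TKz)$, then $\mathbf E\,zz^T=K^{-1}$.*

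*Proof of Theorem II.1:*

Write $v=\|\lambda\|_2^2$ and $b=\|\lambda\|_\infty$. We may assume $t>0$. Set

$$r=\frac{t}{2v+tb},\qquad\text{so that}\qquad rb<1\quad\text{and}\quad\frac{rv}{1-rb}=\frac t2.$$

Let $s$ be either $r$ or $-r$, and take $Y=MsZ/2$. Since

$$\|\Phi x\|_2^2=\sum_{i,j}(\phi_i^Tx_j)^2=\sum_i\phi_i^TA\phi_i,$$

multiplying the density of $\widetilde\Phi$ by $e^Y$ gives a constant multiple of

$$\prod_{i=1}^M\exp\left\{-\frac M2\,\phi_i^T(I-sA)\phi_i\right\}.$$

The matrix $I-sA$ is positive definite because $rb<1$. Thus Lemma II.1 applies, and Lemma II.2 gives $\mathbf E_*\phi_i\phi_i^T=\frac1M(I-sA)^{-1}$. Hence

$$\mathbf E_*Z=\operatorname{Tr}\left[A(I-sA)^{-1}-A\right]=\sum_{k=1}^N\frac{s\lambda_k^2}{1-s\lambda_k},\qquad\text{so}\qquad|\mathbf E_*Z|\le\frac{rv}{1-rb}=\frac t2. \tag{5}$$

It follows that $\mathbf E_*Y\le Mrt/4$. For $s=\pm r$, Lemma II.1 now yields

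$$P(\pm Z>t)=P(Y>Mrt/2)\le e^{-Mrt/4}.$$

Adding the two bounds proves (3).

For (4), put $t=\epsilon\|\lambda\|_1$. In the first case $tb\le16v$, so $8v+4tb\le72v\le256v$. In the second case $tb\ge16v$, so $8v+4tb\le\frac92tb\le16tb$. $\blacksquare$

The last step shows that the constants $256$ and $16$ in the exponents of (4) can be lowered to $72$ and $9/2$, with the same boundary between the cases.

Equation (5) also explains the diversity factor $\Lambda=\|\lambda\|_1^2/\|\lambda\|_2^2$ of [1]. To first order in $s$, reweighting shifts the mean energy by $s\|x\|_2^4/\Lambda$. A more diverse signal therefore tolerates a stronger reweighting before its mean moves by $t/2$, and this gives a smaller tail bound.

For example, suppose that $A$ has exactly $d$ nonzero eigenvalues, all equal. Then $\Lambda=d$, and (3) becomes

$$P\left(|Z|>\epsilon\|x\|_2^2\right)\le2\exp\left\{-\frac{Md\,\epsilon^2}{8+4\epsilon}\right\}.$$

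Parallel pieces give $d=1$, and orthogonal pieces of equal norm give $d=J$. These are the worst and best cases identified in [1].

## III. Comparison with earlier proofs

Like the proof above, the direct proof along the lines of [5], [6] starts from a quadratic form and ends with Markov's inequality at a chosen parameter. In between, it takes three steps that are absent here.

1. **Reduction to chi-square variables.** The earlier proof uses rotational invariance to replace the form by a sum of independent scalar terms. We never identify the law of $Z$ or change the random coordinates. Eigenvalues enter only through deterministic facts about $A$.

2. **Evaluation of the moment generating function.** The earlier proof factors the expectation and evaluates Gaussian integrals to obtain $\mathbf Ee^Y=\prod_k[e^{s\lambda_k}(1-s\lambda_k)]^{-M/2}$. One may instead quote the equivalent determinant formula, which packages steps 1 and 2. We need no determinant or normalizing constant, even in the proof of Lemma II.2.

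3. **A second-order estimate for the logarithm.** The earlier proof extracts $\|\lambda\|_2^2$ by bounding $-\log(1-a)-a$ for both signs of $a$, using a power series or calculus. In (5) the squares come from the identity $\frac{\lambda_k}{1-s\lambda_k}-\lambda_k=\frac{s\lambda_k^2}{1-s\lambda_k}$.

The proof in [1] performs step 1 and leaves the exponential estimate to the Bernstein-type theorem that it cites.

The simplification costs a constant. The calculation in [5] yields (3) with $4\|\lambda\|_2^2$ in place of $8\|\lambda\|_2^2$. Our bound thus improves on [1] but not on [5].

Lemma II.1 is not new. It is Chernoff's bound combined with the convexity inequality $\psi(1)\le\psi'(1)$ for $\psi(\theta)=\log\mathbf Ee^{\theta Y}$, a form of the Gibbs–Bogoliubov inequality. Exponentially reweighted expectations are central to the concentration methods of Chatterjee [9] and Maurer [10]. The fact that a quadratic reweighting of a Gaussian law is again Gaussian is standard, and is used for importance sampling of quadratic forms in [11]. Skórski [8] also reweights, for the different purpose of removing negative diagonal terms before a Gaussian comparison, and then estimates the explicit logarithmic formula. We have not found the argument of Section II in the literature, although so elementary an argument may have been noticed before.

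## IV. Conclusion

For a block diagonal matrix with a repeated i.i.d. Gaussian block, the concentration theorem of [1] follows from the inequalities of Markov and Jensen and the covariance formula for a Gaussian density. All dependence on the signal is carried by the mean shift (5). That one quantity accounts for both tails, both regimes, and the role of signal diversity.

## V. Appendix

*Proof of Lemma II.2:*

The density $p$ decays faster than any power and satisfies $\partial_kp(z)=-(Kz)_k\,p(z)$. Integrating by parts,

$$\mathbf E[(Kz)_kz_l]=-\int z_l\,\partial_kp(z)\,dz=\delta_{kl}.$$

That is, $K\,\mathbf E\,zz^T=I$. $\blacksquare$
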